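# Load–Reserve Comparison for Brenier Maps: A Sharp Caffarelli Theorem Beyond Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

A radial profile records how strongly a score field contracts or expands pairs of points at each distance. Reflection coupling turns such a profile into contraction of a concave transportation cost. This paper shows that the profile also controls the optimal transport map, exactly and in every dimension. The Brenier map from the standard Gaussian to a certified target obeys the modulus of continuity of an explicit one-dimensional model. Its Lipschitz constant is at most the partition function of that model divided by $\sqrt{2\pi}$. In particular, finite adverse load before a contractive reserve gives a dimension-free Lipschitz bound, with no assumption on the Hessian. The comparison gives the optimal constants for log-Lipschitz perturbations, weakly log-concave laws, Gaussian mixtures, and log-concave laws of given diameter. In each class, no Gaussian generator of any latent dimension has a better worst-case constant. The proof is a reflection coupling for the Monge–Ampère equation. It also yields quadratic Wasserstein bounds that are linear in the score error.

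## 1 Introduction

Wasserstein analyses of generative samplers need a geometric input that says how errors are amplified. Lyu and Huang (2026) use a radial profile of the drift. They summarize it by an adverse load $A_R$ below a cutoff $R$ and a contractive reserve $m_R$ above it. Their certificate controls a concave cost. Passing to $\mathsf W_2$ requires tail information and loses a square root in the error.

For the score of a strongly log-concave law the load is zero, and much more is true. By Caffarelli's contraction theorem, the optimal map from a Gaussian to such a law is Lipschitz with a sharp dimension-free constant. The law is then produced by a single stable map, and Gaussian inequalities transfer to it.

The question addressed here is what replaces Caffarelli's theorem when the load is positive. The answer is an exact comparison with one dimension.

**Theorem 1 (Informal).** *Let $\nu\propto e^{-V}$ on $\mathbb R^d$ satisfy*
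$$\langle\nabla V(x)-\nabla V(y),x-y\rangle\ge\kappa(|x-y|)\,|x-y|^2. \tag{1}$$
*Suppose that the negative part of $r\kappa(r)$ is integrable, and that its positive part is convex and vanishes at $0$. Then the Brenier map $T$ from the standard Gaussian to $\nu$ satisfies*
$$\operatorname{Lip}(T)\le\frac1{\sqrt{2\pi}}\int_0^\infty\exp\Big\{-\frac14\int_0^r u\,\kappa(u)\,du\Big\}\,dr .$$
*The bound is attained when $r\kappa(r)$ is convex. For an arbitrary profile with $A_R<\infty$ and $m_R>0$,*
$$\operatorname{Lip}(T)\le e^{A_R/4}\Big(\frac R{\sqrt{2\pi}}+\frac1{\sqrt{m_R}}\Big).$$

**Contributions.**

- *Exact comparison.* Theorem 2 bounds the whole modulus of continuity of the Brenier map by a one-dimensional model. Theorem 3 treats smooth log-concave sources with the same load exponent.
- *Optimality among generators.* Corollary 1 and Proposition 1 determine the worst-case Lipschitz constant for four standard classes of targets. The Brenier map achieves the best constant available to any map from Gaussian noise.
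- *Linear reporting.* Corollary 2 bounds $\mathsf W_2$ linearly in score and solver residuals, using a certificate for one law only.

### 1.1 Technique overview

Let $S=T^{-1}$. The proof looks for a pair $x,y$ at which $\langle S(y)-S(x),y-x\rangle$ first touches a radial barrier. The linearized Monge–Ampère operator has diffusion matrices $DS(x)^{-1}$ and $DS(y)^{-1}$ at these two points. They are unknown and different, which ordinarily rules out a sharp reflection coupling.

The first-order conditions at the touching pair remove this obstacle. They force
$$DS(x)e=DS(y)e=:p,\qquad e=\frac{y-x}{|y-x|}.$$
The splitting $\mathbb Re\oplus p^\perp$ is therefore orthogonal for both matrices. Reflecting along $e$ produces exactly the one-dimensional equation. On $p^\perp$ the two quadratic forms can be diagonalized together, and every resulting term has a favorable sign. No dependence on the dimension remains.

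## 2 Related work

**Radial profiles.** Reflection coupling is due to Lindvall and Rogers (1986). Eberle (2016) used it to build contractive metrics from profiles, and Lyu and Huang (2026) apply this to learned reverse SDEs. The hyperbolic-tangent profiles of Conforti (2024) underlie the $\mathsf W_2$ analyses of Gentiloni-Silveri and Ocello (2025) and Zhang, Pang and Wang (2026).

**Heat-flow maps.** Dimension-free bounds beyond log-concavity are known for the map of Kim and Milman (2012), which is generally not optimal. See Mikulincer and Shenfeld (2023), Fathi, Mikulincer and Shenfeld (2024), and Conforti and Eichinger (2025). For mixtures with centers in a ball, Mikulincer and Shenfeld obtain for that map the constant found below for the Brenier map. Fathi, Mikulincer and Shenfeld conjectured a dimension-free bound for Brenier maps onto log-Lipschitz perturbations.

**Brenier maps.** Extensions of Caffarelli (2000) include Kolesnikov (2011), Colombo, Figalli and Jhaveri (2017), Gozlan and Sylvestre (2025), and Ammari and Figalli (2026). The closest results are by Gwóźdź (2026a,b). She proves dimension-free bounds for log-concave targets of diameter $D$ and for $\ell$-log-Lipschitz perturbations of the Gaussian. Her constants, quoted from memory, are $0.587D$ and $\exp\{(4+o(1))\ell^2\}$. Here both settings are instances of one comparison principle, with the exact values $D/\sqrt{2\pi}$ and $2\mathsf N(\ell)e^{\ell^2/2}$, where $\mathsf N$ is the normal distribution function. To my knowledge, both the comparison and the bound in terms of $(A_R,m_R,R)$ alone are new.

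**Two-point maximum principles.** Doubling of variables with a reflected direction goes back to Ishii and Lions (1990). The function used here is modeled on the one that Andrews and Clutterbuck (2011) apply to the logarithmic gradient of a ground state. The new step is the common splitting of Section 1.1, which makes their comparison work for the Monge–Ampère equation.

## 3 Transport inputs and the radial model

### 3.1 Certified targets

Write $\gamma_d$ for the standard Gaussian on $\mathbb R^d$, $\mathsf n=\mathsf N'$, and $\overline{\mathsf N}=1-\mathsf N$.

**Definition 1 (Admissible profile).** Let $D\in(0,\infty]$, let $\kappa:(0,D)\to\mathbb R$ be Borel, and put $v(r)=r\kappa(r)$. The profile is *admissible* if:

- $[-v]_+$ is integrable;
- $[v]_+$ is convex and tends to $0$ at the origin;
- $[v]_+\not\equiv0$ when $D=\infty$.

The adverse part may have any shape and any height.

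**Definition 2 (Certified law).** A probability law $\nu\propto e^{-V}\mathbf 1_\Omega$ is *certified by* $(\kappa,D)$ if $\Omega$ is open and convex with diameter at most $D$, the function $V$ is continuous on $\Omega$, and
$$r\longmapsto V\big(c+\tfrac r2e\big)+V\big(c-\tfrac r2e\big)-\frac12\int_0^rv(u)\,du \tag{2}$$
is nondecreasing for every $c\in\Omega$ and unit vector $e$, on the range of $r\ge0$ where both points lie in $\Omega$.

For $V\in C^1$, condition (2) follows from (1). Inequality (1) is the profile condition of Lyu and Huang for the score $-\nabla V$.

### 3.2 The radial model

For an admissible profile, define
$$\Phi(r)=\exp\Big\{-\frac14\int_0^rv\Big\},\qquad Z=\int_0^D\Phi(r)\,dr,\qquad L_\kappa=\frac Z{\sqrt{2\pi}}.$$
This $\Phi$ is the Hardy weight of Lyu and Huang at $\sigma^2=2$. It is bounded, and it has Gaussian decay if $D=\infty$. Hence $Z<\infty$.

The *model law* $\nu_\kappa$ has density $\Phi(2|t|)/Z$ on $(-D/2,D/2)$. Let $T_\kappa$ be the increasing map from $\gamma_1$ to $\nu_\kappa$. It is odd, and $T_\kappa'(0)=L_\kappa$.

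### 3.3 Brenier maps

Two standard results are used.

**(F1)** If $\mu$ has a density, then for every probability law $\nu$ there is a $\mu$-a.e. unique gradient of a convex function pushing $\mu$ to $\nu$ (McCann, 1995). This is the Brenier map. It is optimal for the quadratic cost when second moments are finite.

**(F2)** Let $U$ be smooth on $\mathbb R^d$, let $\Omega$ be bounded, open and convex, and let $V$ be smooth near $\overline\Omega$. Then the Brenier map from $\mu\propto e^{-U}$ to $\nu\propto e^{-V}\mathbf 1_\Omega$ is a smooth diffeomorphism $T:\mathbb R^d\to\Omega$ (Caffarelli, 1992; Cordero-Erausquin and Figalli, 2019). Its inverse $S$ has a symmetric positive definite Jacobian and satisfies
$$\log\det DS=U\circ S-V+\text{const}. \tag{3}$$

Call such a pair $(\mu,\nu)$ *regular* if, in addition, $\Omega$ is strictly convex and $0\preceq\nabla^2U\preceq I$.

## 4 Main results: sharp comparison and $\mathsf W_2$ reporting

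### 4.1 Reflection for the Monge–Ampère equation

For a regular pair and $x\ne y$ in $\Omega$, set
$$Q(x,y)=\frac{\langle S(y)-S(x),y-x\rangle}{|y-x|}>0 .$$

**Lemma 1 (Touching inequality).** *Let $y_0-x_0=r_0e$ with $r_0>0$ and $|e|=1$, and put $s_0=Q(x_0,y_0)$. Suppose that, for some $s_1>0$ and $s_2\ge0$,*
$$Q(x,y)\ge s_0+s_1(r-r_0)+\tfrac12s_2(r-r_0)^2-o\big((r-r_0)^2\big)$$
*near $(x_0,y_0)$, where $r=|y-x|$. Then*
$$\langle\nabla V(y_0)-\nabla V(x_0),e\rangle+\frac{4s_2}{s_1}\le
\begin{cases}s_0s_1&\text{if }\mu=\gamma_d,\\[3pt]
\dfrac{(s_0+r_0s_1)^2}{4r_0}&\text{in general.}\end{cases}$$

The proof is in Appendix A. It is the only place where the Monge–Ampère equation is used.

### 4.2 Comparison with the radial model

**Theorem 2 (Sharp comparison).** *Let $\nu$ be a law on $\mathbb R^d$ certified by an admissible $(\kappa,D)$. The Brenier map $T$ from $\gamma_d$ to $\nu$ has a version satisfying*
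$$|T(z)-T(z')|\le 2\,T_\kappa\Big(\frac{|z-z'|}2\Big)\le L_\kappa\,|z-z'|\qquad\text{for all }z,z'\in\mathbb R^d. \tag{4}$$

**Theorem 3 (Log-concave sources).** *Let $\nu$ be as above. Let $\mu\propto e^{-U}$ with $U$ smooth and $0\preceq\nabla^2U\preceq\beta I$. The Brenier map from $\mu$ to $\nu$ has a version satisfying*
$$\operatorname{Lip}(T)^2\le\frac\beta2\int_0^Dr\,\Phi(r)^2\,dr. \tag{5}$$

For $\kappa\equiv\alpha>0$ and $D=\infty$, these give Caffarelli's constants $1/\sqrt\alpha$ and $\sqrt{\beta/\alpha}$. Appendix B constructs the barriers, and Appendix C proves both theorems.

### 4.3 Certificates supplied by data geometry

**Corollary 1 (Explicit constants).** *Let $T$ be the Brenier map from $\gamma_d$ to $\nu$.*

*(i) Suppose that $V\in C^1(\mathbb R^d)$ satisfies (1) with a Borel profile $\bar\kappa$, and that*
$$A_R=\int_0^R[-\bar\kappa(r)]_+\,r\,dr<\infty,\qquad m_R=\operatorname*{ess\,inf}_{r\ge R}\bar\kappa(r)>0.$$
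*Then $\operatorname{Lip}(T)\le e^{A_R/4}\big(R/\sqrt{2\pi}+1/\sqrt{m_R}\big)$. For the sources in Theorem 3, the bound is $\sqrt\beta\,e^{A_R/4}\big(R/2+1/\sqrt{m_R}\big)$.*

*(ii) The following bounds hold, with $\alpha>0$ in the first two rows and $\alpha\in\mathbb R$ in the last.*

| Target | Bound on $\operatorname{Lip}(T)$ |
|---|---|
| $\kappa(r)=\alpha-2\ell/r$; this includes $V$ that is $\alpha$-strongly convex plus $\ell$-Lipschitz | $2\alpha^{-1/2}\,\mathsf N(\ell/\sqrt\alpha)\,e^{\ell^2/(2\alpha)}$ |
| $\kappa(r)=\alpha-\frac{2\sqrt M}r\tanh\frac{\sqrt Mr}2$ (weak log-concavity) | $\alpha^{-1/2}e^{M/(2\alpha)}$ |
| $\nu=\pi*\mathcal N(0,hI)$ with $\operatorname{diam}\operatorname{supp}\pi\le D_0$ | $\sqrt h\,e^{D_0^2/(8h)}$ |
| $\nabla^2V\succeq\alpha I$ in the sense of distributions, on a convex set of diameter $D<\infty$ | $\frac1{\sqrt{2\pi}}\int_{-D/2}^{D/2}e^{-\alpha t^2/2}\,dt$ |

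The first row is the inverse-radius profile that Lyu and Huang derive from Gaussian smoothing. The last row gives $D/\sqrt{2\pi}$ for log-concave targets. Appendix D contains the calculations.

### 4.4 Linear reporting in $\mathsf W_2$

Write $T^\rho$ for the Brenier map from $\gamma_d$ to a law $\rho$.

**Corollary 2 (Linear reporting).** *Let $\nu$ be certified by an admissible profile. For every law $\rho$,*
$$\mathsf W_2(\rho,\nu)\le\|T^\rho-T^\nu\|_{L^2(\gamma_d)}\le L_\kappa\sqrt{2\,\mathrm{KL}(\rho\,\|\,\nu)}. \tag{6}$$

*(a) If both laws have positive $C^1$ densities on $\mathbb R^d$, the right side is at most $L_\kappa^2\,\|\nabla\log\rho-\nabla\log\nu\|_{L^2(\rho)}$.*

*(b) On $[0,\tau]$, let*
$$dY_t=b_t(Y_t)\,dt+\sigma_t\,dB_t,\qquad dX_t=\{b_t(X_t)+u_t\}\,dt+\sigma_t\,dB_t$$
*have laws $\mu_t$ and $\widetilde\mu_t$. Assume that $b_t$ is Lipschitz with linear growth, uniformly in $t$, that $0<\sigma_-\le\sigma_t\le\sigma_+$, and that $u$ is progressively measurable. If $\mu_\tau=\nu$, then*
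$$\mathsf W_2(\widetilde\mu_\tau,\mu_\tau)\le L_\kappa\Big(2\,\mathrm{KL}(\widetilde\mu_0\|\mu_0)+\int_0^\tau\frac{\mathbb E|u_t|^2}{\sigma_t^2}\,dt\Big)^{1/2}.$$

In (a), $\nu$ may be a certified energy-based model and $\rho$ the data law. The score error is then measured under the data, which need no certificate. In (b), $u_t$ is the sum of the score and solver residuals along the implemented process. Only the terminal law needs a profile.

Any $L_\kappa$-Lipschitz transport map would give the outer inequality in (6). The middle term uses optimality. It says that the two generators are close when they receive the same seed. The proof is in Appendix E.

### 4.5 Why the constant is exact

**Proposition 1 (Optimality among all generators).** *Let $(\kappa,D)$ be admissible, with $v$ convex.*

1. *The model $\nu_\kappa$ is certified by $(\kappa,D)$. For it, the first inequality in (4) is an equality whenever $z'=-z$.*
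2. *If $D=\infty$ and $v'\le K$ a.e., then $\nu_\kappa\otimes\mathcal N(0,K^{-1}I_{d-1})$ is certified for every $d$.*
3. *For any $n$, every map pushing $\gamma_n$ to one of these laws has Lipschitz constant at least $L_\kappa$.*

Every row of the table has convex $v$, and its model belongs to the class described in that row. All four constants are therefore optimal. In the first row, $A_R/4=\ell^2/(2\alpha)$ for $R>2\ell/\alpha$. Thus the coefficient $1/4$ of the load cannot be lowered. The proof is in Appendix F.

## 5 Conclusion

The radial profile of a score controls the Brenier map through an exact one-dimensional comparison. Caffarelli's theorem for a Gaussian source is the constant-profile case. Adverse load enters through the factor $e^{A_R/4}$, the same factor that governs reflection coupling of the Langevin diffusion. For convex $v$, requiring the generator to be an optimal transport map costs nothing in its worst-case Lipschitz constant.

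## Appendix A. Reflection and the touching inequality

This appendix proves Lemma 1. Set
$$F(r)=r\big\{s_0+s_1(r-r_0)+\tfrac12s_2(r-r_0)^2\big\},$$
$$\mathcal K(x,y)=\langle S(y)-S(x),y-x\rangle-F(|y-x|).$$
The function $\mathcal K$ is smooth near $(x_0,y_0)$ and vanishes there. It is nonnegative up to an error smaller than second order. Hence its gradient vanishes at that point and its Hessian is positive semidefinite.

From now on, drop the subscript from $x_0,y_0,r_0$. Then
$$F'(r)=s_0+rs_1>0,\qquad F''(r)=2s_1+rs_2>0 .$$
So the Hessian of $F(|\cdot|)$ at $re$,
$$H=F''(r)\,ee^\top+\frac{F'(r)}r(I-ee^\top),$$
is positive definite.

**First-order conditions.** Put $A=DS(x)$ and $B=DS(y)$. Write $\Delta=S(y)-S(x)=s_0e+w$ with $w\perp e$. The equations $\nabla_x\mathcal K=\nabla_y\mathcal K=0$ read $rAe=F'(r)e-\Delta=rBe$. Thus
$$Ae=Be=p:=s_1e-\frac wr,\qquad\langle p,e\rangle=s_1. \tag{7}$$

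**Second-order conditions.** Differentiating $\mathcal K(x+ta,y+tb)$ twice at $t=0$ gives, for all $a,b\in\mathbb R^d$,
$$0\le r\big\langle D^2S(y)[b,b]-D^2S(x)[a,a],e\big\rangle+E(a,b), \tag{8}$$
where
$$E(a,b)=2\langle Bb-Aa,b-a\rangle-\langle H(b-a),b-a\rangle .$$

**The coupling.** By (7), the hyperplane $p^\perp$ is complementary to $e$. It is also orthogonal to $e$ for both inner products $\langle A\cdot,\cdot\rangle$ and $\langle B\cdot,\cdot\rangle$. Choose a basis $a_2,\dots,a_d$ of $p^\perp$ that is $A$-orthonormal and $B$-orthogonal. Define $\lambda_i>0$ by $\langle Ba_i,a_i\rangle=\lambda_i^{-2}$, and set
$$a_1=-\frac e{\sqrt{s_1}},\qquad b_1=\frac e{\sqrt{s_1}},\qquad b_i=\lambda_ia_i\quad(i\ge2).$$
Then $(a_i)_{i=1}^d$ is $A$-orthonormal and $(b_i)_{i=1}^d$ is $B$-orthonormal. Equivalently,
$$\sum_ia_ia_i^\top=A^{-1},\qquad\sum_ib_ib_i^\top=B^{-1}.$$
The reflected direction contributes
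$$E(a_1,b_1)=8-\frac{4F''(r)}{s_1}=-\frac{4rs_2}{s_1}.$$
For $i\ge2$, positivity of $H$ gives
$$E(a_i,b_i)\le2(\lambda_i-1)(\lambda_i^{-1}-1)\le0 .$$

**The third-order terms.** Since $S$ is a gradient, $D^2S$ is a fully symmetric tensor. By (3) and (7),
$$\sum_i\langle D^2S(y)[b_i,b_i],e\rangle=\operatorname{tr}\big(B^{-1}\partial_eDS(y)\big)=\langle\nabla U(S(y)),p\rangle-\langle\nabla V(y),e\rangle .$$
The corresponding identity holds at $x$, with the same vector $p$. Sum (8) over the pairs $(a_i,b_i)$ and divide by $r$:
$$\langle\nabla V(y)-\nabla V(x),e\rangle+\frac{4s_2}{s_1}\le\big\langle\nabla U(S(y))-\nabla U(S(x)),p\big\rangle. \tag{9}$$

If $\mu=\gamma_d$, the right side equals $\langle\Delta,p\rangle=s_0s_1-|w|^2/r\le s_0s_1$.

In general, $\nabla U(S(y))-\nabla U(S(x))=G\Delta$, where $G$ is an average of Hessians of $U$ and $0\preceq G\preceq I$. Completing the square bounds the right side of (9) by
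$$\frac1r\langle G\Delta,F'(r)e-\Delta\rangle\le\frac{F'(r)^2}{4r}\langle Ge,e\rangle\le\frac{(s_0+rs_1)^2}{4r}.\qquad\square$$

## Appendix B. Radial barriers

**Lemma 2.** *For an admissible profile, define $s$ and $J$ on $[0,D)$ in either of the following ways.*

*Gaussian barrier:*
$$\mathsf N\Big(\frac{s(r)}2\Big)=\frac12+\frac1{2Z}\int_0^r\Phi,\qquad J=ss'.$$
*General barrier:*
$$s(r)=\int_0^rq^{-1/2},\qquad q(r)=\frac1{2\Phi(r)^2}\int_r^Du\,\Phi(u)^2\,du,\qquad J=r\,s'^2 .$$
*In both cases $s(0)=0$, the derivative $s'$ is positive and locally absolutely continuous, and*
$$\frac{4s''}{s'}=J-v\ge0\quad\text{a.e.} \tag{10}$$

*Proof.* For the Gaussian barrier, differentiation gives
$$s'=\frac{\Phi}{Z\,\mathsf n(s/2)}=\frac{\Phi\,e^{s^2/8}}{L_\kappa}.$$
For the general barrier, $q'=(vq-r)/2$. Taking logarithmic derivatives proves the identity in (10) in both cases.

Since $J\ge0$, it remains to show $J(r_0)\ge v(r_0)$ at points where $v(r_0)>0$.

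*General barrier.* The function $[v(r)]_+/r$ is nondecreasing. Hence $\kappa\ge m:=\kappa(r_0)$ on $[r_0,D)$, and
$$q(r_0)\le\frac12\int_{r_0}^\infty u\,e^{-m(u^2-r_0^2)/4}\,du=\frac1m .$$
Therefore $J(r_0)=r_0/q(r_0)\ge v(r_0)$.

*Gaussian barrier.* Take a supporting line $m(r-r_1)$ of $[v]_+$ at $r_0$. Since $[v]_+$ vanishes at the origin, $m>0$ and $0\le r_1<r_0$. On $(r_1,D)$ we have $v(r)\ge m(r-r_1)$, so $\Phi(r)e^{m(r-r_1)^2/8}$ is nonincreasing there. With $t=\sqrt m\,(r_0-r_1)/2$, this yields
$$a:=\int_0^{r_0}\frac{\Phi}{\Phi(r_0)}\ge\frac2{\sqrt m}\,\frac{\frac12-\overline{\mathsf N}(t)}{\mathsf n(t)},\qquad
b:=\int_{r_0}^D\frac\Phi{\Phi(r_0)}\le\frac2{\sqrt m}\,\frac{\overline{\mathsf N}(t)}{\mathsf n(t)} .$$
Put $u=s(r_0)/2$. Then $\overline{\mathsf N}(u)=b/(2(a+b))\le\overline{\mathsf N}(t)$, so $u\ge t$. The function
$$u\longmapsto\frac{u\,\overline{\mathsf N}(u)}{\mathsf n(u)}=\int_0^\infty e^{-\xi-\xi^2/(2u^2)}\,d\xi$$
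is increasing. Consequently,
$$J(r_0)=\frac{2u}{(a+b)\,\mathsf n(u)}=\frac4b\,\frac{u\,\overline{\mathsf N}(u)}{\mathsf n(u)}\ge\frac4b\,\frac{t\,\overline{\mathsf N}(t)}{\mathsf n(t)}\ge2\sqrt m\,t=v(r_0).\qquad\square$$

Both barriers are therefore convex, and
$$r\,s'(0)\le s(r)\le r\,s'(r). \tag{11}$$

## Appendix C. Proof of the comparison theorems

Use the Gaussian barrier for Theorem 2 and the general barrier for Theorem 3. In the latter, rescaling the source by $\sqrt\beta$ reduces the claim to $\beta=1$.

### C.1 Compactness away from the diagonal

**Lemma 3.** *For a regular pair and $\delta,C>0$, the set*
$$\{(x,y)\in\Omega^2:\ |x-y|\ge\delta,\ Q(x,y)\le C\}$$
*is compact.*

*Proof.* Let a sequence $(x_n,y_n)$ in this set converge to $(x,y)\in\overline\Omega^2$. It suffices to show that $x,y\in\Omega$.

By strict convexity, the midpoints $c_n$ converge to a point of $\Omega$. So for some $\eta>0$, the vectors $S(c_n+\xi)$ are uniformly bounded for $|\xi|\le\eta$ and large $n$. Monotonicity of $S$ gives
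$$2\langle S(y_n)-S(c_n),y_n-c_n\rangle\le\langle S(y_n)-S(x_n),y_n-x_n\rangle\le C\operatorname{diam}\Omega .$$
Thus $\langle S(y_n),y_n-c_n\rangle$ is bounded above. Monotonicity also gives
$$\langle S(y_n),\xi\rangle\le\langle S(y_n),y_n-c_n\rangle-\langle S(c_n+\xi),y_n-c_n-\xi\rangle .$$
Taking the supremum over $|\xi|\le\eta$ shows that $S(y_n)$ is bounded. Along a subsequence $S(y_n)\to z$, and then $y=T(z)\in\Omega$. The argument for $x$ is the same. $\square$

### C.2 Regular pairs

Let $(\mu,\nu)$ be regular, with $\nu$ certified and $\operatorname{diam}\Omega<D$. We claim that
$$Q(x,y)\ge s(|y-x|)\qquad(x\ne y). \tag{12}$$

Fix $\varepsilon>0$. If no pair has $s(|y-x|)>\varepsilon$, then $Q\ge s-\varepsilon$ holds trivially. Otherwise let
$$\theta=\inf\Big\{\frac{Q(x,y)}{s(|y-x|)-\varepsilon}:\ s(|y-x|)>\varepsilon\Big\}.$$
The function $s$ is bounded on $[0,\operatorname{diam}\Omega]$. Along a minimizing sequence, $Q$ is therefore bounded and $|y-x|$ stays away from zero. By Lemma 3, a subsequence converges to some $(x_0,y_0)\in\Omega^2$. Write $y_0-x_0=r_0e$. Since $Q(x_0,y_0)>0$ and the ratios are bounded, $s(r_0)>\varepsilon$. Thus $\theta$ is positive and attained.

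Let $c$ be the midpoint of $x_0$ and $y_0$, and put
$$g(r)=\big\langle\nabla V(c+\tfrac r2e)-\nabla V(c-\tfrac r2e),e\big\rangle .$$
This function is continuous near $r_0$, and (2) gives $v\le g$ a.e. there. By (10),
$$s''\ge k:=\tfrac14s'\,[J-g]_+\qquad\text{a.e. near }r_0 .$$
The function $k$ is continuous, so integrating twice gives
$$s(r)\ge s(r_0)+s'(r_0)(r-r_0)+\tfrac12k(r_0)(r-r_0)^2-o\big((r-r_0)^2\big).$$
We have $Q\ge\theta(s-\varepsilon)$, with equality at $(x_0,y_0)$. Hence Lemma 1 applies with
$$s_0=\theta\,(s(r_0)-\varepsilon),\qquad s_1=\theta s'(r_0),\qquad s_2=\theta k(r_0).$$

The left side of its conclusion is $g(r_0)+[J(r_0)-g(r_0)]_+\ge J(r_0)$. The right side is at most $\theta^2J(r_0)$. This is immediate for the Gaussian barrier, and follows from (11) for the general one. Since $J(r_0)>0$, we get $\theta\ge1$.

Thus $Q\ge s-\varepsilon$ for all pairs. Letting $\varepsilon\downarrow0$ proves (12).

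By Cauchy–Schwarz, (12) implies
$$s\big(|T(z)-T(z')|\big)\le|z-z'| .$$
For the Gaussian barrier, $s^{-1}(u)=2T_\kappa(u/2)$ and $s'(0)=1/L_\kappa$. Together with (11), this proves (4). For the general barrier, (11) gives $\operatorname{Lip}(T)^2\le q(0)$, which is (5).

### C.3 General certified targets

Exhaust $\Omega$ by increasing compact convex sets $K_n\subset B(0,n)$, and define
$$\Omega_n=\{x:\ \operatorname{dist}(x,K_n)+\delta_n|x|^2<2\delta_nn^2\}.$$
This set is bounded, open and strictly convex, and it contains $K_n$. For small $\delta_n>0$ its closure lies in $\Omega$, so its diameter is less than $D$.

Mollify $V$ with a nonnegative kernel of small support to obtain $V_n$, smooth near $\overline\Omega_n$, with $|V_n-V|\le1/n$ on $\Omega_n$. Condition (2) is preserved by averaging translates. So $\nu_n\propto e^{-V_n}\mathbf 1_{\Omega_n}$ is certified by the same profile. Dominated convergence gives $\nu_n\to\nu$ in total variation.

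By C.2, the Brenier maps $T_n$ from $\mu$ to $\nu_n$ satisfy the claimed bounds. In particular, they share a Lipschitz constant $L$. The closed ball of radius $L$ about $T_n(0)$ has $\nu_n$-mass at least $\mu(B(0,1))$. Tightness of $(\nu_n)$ therefore bounds $T_n(0)$.

A subsequence of $(T_n)$ converges locally uniformly. The limit satisfies the same bounds, is the gradient of a convex function, and pushes $\mu$ to $\nu$. By (F1), it is the Brenier map. This proves Theorems 2 and 3. $\square$

## Appendix D. Explicit certificates

This appendix proves Corollary 1.

**Load and reserve.** Take $v(r)=-r[-\bar\kappa(r)]_+$ for $r<R$, and $v(r)=m_R(r-R)$ for $r\ge R$. This profile is admissible and satisfies $v(r)\le r\bar\kappa(r)$ a.e., so it certifies $\nu$. Moreover,
$$\Phi(r)\le e^{A_R/4}\,e^{-m_R[r-R]_+^2/8}.$$
Integration gives
$$Z\le e^{A_R/4}\Big(R+\sqrt{\frac{2\pi}{m_R}}\Big),\qquad
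\frac12\int_0^\infty r\,\Phi^2\,dr\le e^{A_R/2}\Big(\frac{R^2}4+\frac{\sqrt\pi R}{2\sqrt{m_R}}+\frac1{m_R}\Big).$$
Part (i) follows from Theorems 2 and 3, using $\sqrt\pi/2\le1$.

**Rows one, two and four.** In each case $v$ is convex and the profile is admissible. An $\alpha$-convex summand of $V$ contributes $\alpha r$ to $v$ in (2), and an $\ell$-Lipschitz summand contributes $-2\ell$. The weights $\Phi(2|t|)$ are, respectively,
$$e^{-\alpha t^2/2+\ell|t|},\qquad e^{-\alpha t^2/2}\cosh(\sqrt M\,t),\qquad e^{-\alpha t^2/2}\mathbf 1_{\{|t|<D/2\}}.$$
Integrating them gives the stated values of $L_\kappa$.

**Mixtures.** Here $\nabla V(x)=(x-m(x))/h$, where $m(x)$ is the posterior mean of the center $C\sim\pi$. Fix a line $c+te$ and put $a=D_0/2$. The variable $\langle C,e\rangle$ lies in an interval $[b-a,b+a]$. We may assume that it is not constant, since otherwise the increment bounded below is zero.

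Then $f(t)=\langle m(c+te),e\rangle-b$ satisfies $|f|<a$. The quantity $hf'(t)$ is the posterior variance of $\langle C,e\rangle$, so
$$0\le hf'\le a^2-f^2 .$$
Hence the derivative of $\operatorname{artanh}(f/a)$ lies in $[0,a/h]$. Using $\tanh\xi-\tanh\xi'\le2\tanh\frac{\xi-\xi'}2$ for $\xi\ge\xi'$, we obtain
$$f(r/2)-f(-r/2)\le2a\tanh\frac{ar}{2h}.$$
This is the second row with $\alpha=1/h$ and $\sqrt M=a/h$. Its model is the equal mixture of $\mathcal N(-a,h)$ and $\mathcal N(a,h)$. $\square$

## Appendix E. Reporting

This appendix proves Corollary 2. It combines Talagrand's inequality with a Fenchel-gap argument of the kind due to Ambrosio (see Gigli, 2011).

Assume that the entropy is finite. Write $T=T^\nu=\nabla\varphi$ and $L=L_\kappa$. Let $\gamma'$ have density $(d\rho/d\nu)\circ T$ with respect to $\gamma_d$. Then $T$ pushes $\gamma'$ to $\rho$, and $\mathrm{KL}(\gamma'\|\gamma_d)=\mathrm{KL}(\rho\|\nu)$. Talagrand's inequality (1996) provides a coupling of $\xi\sim\gamma_d$ and $\xi'\sim\gamma'$ with
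$$\mathbb E|\xi-\xi'|^2\le2\,\mathrm{KL}(\rho\|\nu).$$
In particular, $\rho$ has a finite second moment.

Let $\mathcal G(z,x)=\varphi(z)+\varphi^*(x)-\langle z,x\rangle$. Since $\varphi$ is convex with $L$-Lipschitz gradient,
$$\mathcal G(z,x)\ge\frac{|x-T(z)|^2}{2L},\qquad\mathcal G(z,T(z'))\le\frac L2|z-z'|^2 .$$
Both $(\xi,T^\rho(\xi))$ and $(\xi,T(\xi'))$ couple $\gamma_d$ with $\rho$. The first maximizes the expected inner product. Also, $\varphi$ and $\varphi^*\circ T$ grow at most quadratically, so all terms are integrable. Therefore
$$\frac1{2L}\mathbb E|T^\rho(\xi)-T(\xi)|^2\le\mathbb E\,\mathcal G(\xi,T^\rho(\xi))\le\mathbb E\,\mathcal G(\xi,T(\xi'))\le L\,\mathrm{KL}(\rho\|\nu).$$
This proves (6).

For (a), the Gaussian logarithmic Sobolev inequality and the chain rule give
$$2\,\mathrm{KL}(\gamma'\|\gamma_d)\le\int\Big|\nabla\log\frac{d\gamma'}{d\gamma_d}\Big|^2d\gamma'\le L^2\int\Big|\nabla\log\frac{d\rho}{d\nu}\Big|^2d\rho .$$

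For (b), use Föllmer's inequality (see Lehec, 2013). It states that the law of $B+\int_0^\cdot w_t\,dt$ has entropy at most $\frac12\mathbb E\int|w_t|^2dt$ relative to Wiener measure. Apply it conditionally on $X_0$, with $w_t=u_t/\sigma_t$. Both equations have the same solution map from initial point and driving path. The chain rule and data processing for entropy then give
$$\mathrm{KL}(\widetilde\mu_\tau\|\mu_\tau)\le\mathrm{KL}(\widetilde\mu_0\|\mu_0)+\frac12\int_0^\tau\frac{\mathbb E|u_t|^2}{\sigma_t^2}\,dt .$$
Insert this in (6). $\square$

## Appendix F. Sharpness

This appendix proves Proposition 1.

**Part 1.** The model potential $V_0(t)=-\log\Phi(2|t|)$ is even and locally Lipschitz, with $V_0'(t)=v(2t)/2$ for $t>0$. It suffices to check, for nonzero $x<y$, that
$$V_0'(y)-V_0'(x)\ge2V_0'\Big(\frac{y-x}2\Big)=v(y-x).$$
If $x<0<y$, this is convexity of $V_0'$ on the positive axis. If $0<x<y$, it follows from superadditivity, which holds because $V_0'$ is convex there and $V_0'(0+)\le0$. The case $x<y<0$ is symmetric. Equality at $z'=-z$ holds because $T_\kappa$ is odd.

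**Part 2.** Convexity and $v(0+)\le0$ give $v(r)\le rv'(r)$. Hence $(rv)'\le2Kr$ a.e. For a displacement $z=(z_1,z_\perp)$, integration yields
$$|z|\,v(|z|)\le|z_1|\,v(|z_1|)+K|z_\perp|^2 .$$
Together with Part 1, this certifies the potential $V_0(x_1)+K|x_\perp|^2/2$.

**Part 3.** Suppose that a $C$-Lipschitz map pushes $\gamma_n$ to one of these laws, and let $f$ be its first coordinate. The set $\{f\le0\}$ has Gaussian measure $1/2$. By Gaussian isoperimetry, its $t$-neighborhood has measure at least $\mathsf N(t)$. Therefore
$$\nu_\kappa\big((-\infty,Ct]\big)\ge\mathsf N(t)\qquad(t>0).$$
The density of $\nu_\kappa$ is continuous at $0$, with value $1/Z$. Letting $t\downarrow0$ gives $C/Z\ge1/\sqrt{2\pi}$, that is, $C\ge L_\kappa$. $\square$

## Appendix G. Limitations

The certificate concerns the score of the target law. The theorems make no claim about the output law of a diffusion whose only certificate is for a non-gradient drift. Corollary 2(b) measures residuals along the implemented process and initialization error in entropy. It therefore does not contain the propagation theorem of Lyu and Huang.

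Exactness is proved for a standard Gaussian source and convex $v$. I do not know whether the constant $\sqrt\beta\,L_\kappa$ holds for every source with $\nabla^2U\preceq\beta I$. Finally, the results concern the regularity of the Brenier map and provide no algorithm for computing it.
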